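\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\Xv}{\boldsymbol{X}}
\newcommand{\Yv}{\boldsymbol{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Exact Tail Asymptotics of Conditional Guesswork}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Girish, Motter and Telatar computed the tail exponents of the number of guesses needed to identify a string from side-information, for i.i.d.\ pairs on finite alphabets. We determine the tail probabilities themselves up to a factor $1+o(1)$, for every such pair and every fixed guessing rate strictly between zero and the maximal rate. Depending on the source and the rate, the polynomial prefactor is $n^{-(1+\rho)/2}$, $n^{-1/2}$ or $1$, where $\rho$ is the slope of the exponent. The constants and the lattice oscillations are explicit. Except at one critical rate, the side-information alphabet may be arbitrary. We also obtain exact asymptotics, for slopes $\rho>-1$ with $\rho\neq0$, for finite Markov pairs with positive initial and transition probabilities that satisfy a non-lattice condition. There the side-information may be a hidden Markov process. An example on password guessing illustrates the results.
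\end{abstract}

\section{Introduction}

A guesser who wants to identify a random object, and who can only test one candidate at a time, does best by trying the candidates from the most to the least probable. The number of tests used is called the guesswork, and its study goes back to Massey~\cite{massey}. When the object is a string $\Xv$ of length $n$ and a correlated string $\Yv$ has been observed, the candidates are ranked by their posterior probabilities, and we write $G(\Xv|\Yv)$ for the rank of $\Xv$. Its lower tail is the success probability of an attacker with a limited budget. Its upper tail is the probability that a search with such a budget is abandoned, and is also the least error probability of a fixed-length source code when both terminals know $\Yv$.

On the exponential scale these tails are well understood. Arikan~\cite{arikan} found the growth rates of the moments. Christiansen and Duffy~\cite{cd} and, with side-information, Li~\cite{li} proved large-deviation principles under a regularity assumption, and Beirami et al.~\cite{beirami} expressed the unconditional exponent through tilted distributions. Our starting point is the main theorem of Girish, Motter and Telatar~\cite[Theorem~2]{gmt}. For i.i.d.\ pairs on finite alphabets whose posteriors have unique maximizers, it gives an explicit divergence $E(h)$ such that the rare one of the events $\{G(\Xv|\Yv)\gtrless e^{nh}\}$ has probability $e^{-nE(h)+o(n)}$. As they note, their type-counting argument is accurate up to polynomial factors.

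Finer results are known for related questions. Gavalakis and Kontoyiannis~\cite{gk} gave third-order normal approximations for compression with side-information, which concern tail probabilities that stay fixed. Without side-information, the polynomial order of the upper tail is known from work on source coding~\cite{cl,tgk}. In channel coding, Altu\u{g} and Wagner~\cite{aw} showed that the prefactor for symmetric channels depends on whether the channel is singular. The closest result in form is Honda's exact asymptotics for the random-coding error probability of a memoryless channel~\cite{honda}, where the slope lies in $(0,1]$. Our lattice constant $\gamma$, and the averaging of a periodic function over a squared Gaussian, both appear there. For Markov pairs, Hayashi and Watanabe~\cite{hw} studied coding exponents under a ``non-hidden'' assumption that makes $\Yv$ itself Markov.

In this paper we compute the tails of conditional guesswork with vanishing relative error. For a non-lattice i.i.d.\ pair and a rate $h$ at which $\rho=E'(h)$ lies in $(-1,\infty)\setminus\{0\}$, Theorem~\ref{thm:main} says that the rare tail satisfies
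\begin{equation*}
\Pr\{G(\Xv|\Yv)\gtrless e^{nh}\}
=\frac{(1+o(1))\,e^{-nE(h)}}{|\rho|\,(2\pi nV)^{\rho/2}\sqrt{2\pi n\,(V+(1+\rho)U)}},
\end{equation*}
where $U$ and $V$ are single-letter variances. The same theorem treats lattice sources and moderate deviations, and allows continuous side-information. Theorem~\ref{thm:rest} treats uniform posteriors and the low rates created by tied maximizers. Together they cover every i.i.d.\ pair on finite alphabets. Theorem~\ref{thm:markov} extends the formula, with one more constant factor, to positive non-lattice Markov pairs, without the non-hidden assumption.

\section{Preliminaries}

We fix notation, record the local limit estimate that we use in place of type counting, and rewrite the tails under a tilted measure.

\subsection{Notation}

Logarithms are natural, and $a_n\sim b_n$ means $a_n/b_n\to1$. The alphabet $\calX$ is finite, while $\calY$ is any measurable space unless stated otherwise. We always take $\rho>-1$ and $\lambda=1/(1+\rho)$. For a distribution $p$ on a finite set, $H(p)$ and $v(p)$ are the mean and variance of $-\log p(X)$ for $X\sim p$, and
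\[
\|p\|_\lambda=\Big(\sum_x p(x)^\lambda\Big)^{1/\lambda},\qquad
p^{(\lambda)}(x)=\frac{p(x)^\lambda}{\sum_{x'}p(x')^\lambda}.
\]
Differentiation gives
\begin{equation}\label{eq:der}
\frac{d}{d\rho}\log\|p\|_\lambda=H(p^{(\lambda)}),\qquad
\frac{d^2}{d\rho^2}\log\|p\|_\lambda=\lambda\,v(p^{(\lambda)}).
\end{equation}

Lattice effects are described by the following functions. Let $\kappa(t)=t/(1-e^{-t})$ and $\kappa(0)=1$, so that $\kappa(-t)=e^{-t}\kappa(t)=\kappa(t)-t$. For $0\le w\le\delta$, put
\[
\gamma_{\rho,\delta}=\frac{\kappa(\delta)^{1+\rho}}{\kappa((1+\rho)\delta)},\qquad
\Omega_{\rho,\delta}(w)=(1+\rho)\kappa(\rho\delta)e^{-\rho w}-\rho\,\kappa((1+\rho)\delta)e^{-(1+\rho)w}.
\]
Clearing denominators shows that
\begin{equation}\label{eq:id}
\gamma_{\rho,\delta}\,\Omega_{\rho,\delta}(w)
=\kappa(\delta)^\rho e^{-\rho w}\big[\kappa(-\rho\delta)+\rho\,\kappa(\delta)(1-e^{-w})\big].
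\end{equation}
As $w$ goes from $0$ to $\delta$, the bracket moves monotonically from $\kappa(-\rho\delta)$ to $\kappa(\rho\delta)$. Hence $\Omega_{\rho,\delta}$ is positive and has equal values at the two endpoints. We extend it with period $\delta$, and set $\Omega_{\rho,0}\equiv1$. Both $\gamma$ and $\Omega$ equal $1$ when $\rho=0$ or $\delta=0$. Otherwise, integrating the two exponentials gives the absolutely convergent Fourier series
\begin{equation}\label{eq:fourier}
\Omega_{\rho,\delta}(w)=\sum_{t\in(2\pi/\delta)\Z}\frac{\rho(1+\rho)}{(\rho+\ii t)(1+\rho+\ii t)}\,e^{\ii tw}.
\end{equation}

\subsection{Local limit estimates}

Let $S_n$ be random variables with means $\mu_n$, and let $\varphi_n$ be the characteristic function of $S_n-\mu_n$. Suppose either that $\delta_n=\delta=0$, or that $S_n\in b_n+\delta_n\Z$ with $\delta_n\to\delta>0$. We call $(S_n)$ \emph{locally Gaussian}, with variance $V>0$ and spans $\delta_n$, if
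\begin{itemize}
\item[(L1)] $\varphi_n(t/\sqrt n)\to e^{-Vt^2/2}$ for every $t$;
\item[(L2)] for each $A<2\pi/\delta$ there is $c>0$ such that $|\varphi_n(t)|\le e^{-cnt^2}$ for $|t|\le A$ and all large $n$.
\end{itemize}
Here $2\pi/0=\infty$. Let $f_n$ be the normal density with mean $\mu_n$ and variance $nV$. The next lemma is the classical argument behind the theorems of Bahadur and Rao~\cite{br} and Stone~\cite{stone}.

\begin{lemma}\label{lem:llt}
Let $(S_n)$ be locally Gaussian. Let $\alpha=\alpha_n>0$ be bounded with $\sqrt n\,\alpha_n\to\infty$, and let $s=s_n=\mu_n+O(\sqrt n)$, with $s\in b_n+\delta_n\Z$ if $\delta>0$. Then
\[
\E\big[e^{-\alpha|S_n-s|};\,S_n\ge s\big]\sim
\E\big[e^{-\alpha|S_n-s|};\,S_n\le s\big]\sim
\frac{\kappa(\alpha\delta_n)}{\alpha}\,f_n(s).
\]
If $\delta=0$, the same holds with strict inequalities.
\end{lemma}

\begin{proof}
Take $a=\delta_n$ if $\delta>0$, and any fixed $a>0$ otherwise. We first show that
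\begin{equation}\label{eq:llt}
\Pr\{S_n\in I\}=af_n(u)+o(n^{-1/2})
\end{equation}
uniformly over half-open intervals $I$ of length $a$ and points $u\in I$. By dominated convergence,
$\sqrt n\int_{-A}^A|\varphi_n(t)-e^{-nVt^2/2}|\,dt\to0$ for $A<2\pi/\delta$. If $\delta>0$, Fourier inversion over $|t|\le\pi/\delta_n$ and the bound $|f_n'|=O(1/n)$ give~\eqref{eq:llt}. If $\delta=0$, inversion gives $\E g(S_n-u)=f_n(u)\int g+o(n^{-1/2})$, uniformly in $u$, for every continuous integrable $g$ with compactly supported Fourier transform. The indicator of an interval lies between two such functions whose integrals are arbitrarily close (Selberg's functions~\cite{vaaler}), which gives~\eqref{eq:llt}.

Now cut the relevant half-line into intervals of length $a$, and weight the $j$th by $e^{-\alpha aj}$, $j\ge0$. By~\eqref{eq:llt} the weighted sum of their probabilities is
\[
\frac{af_n(s)}{1-e^{-\alpha a}}+o\Big(\frac1{\alpha\sqrt n}\Big)+O\Big(\frac1{\alpha^2n}\Big)
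\sim\frac{\kappa(\alpha a)}{\alpha}f_n(s),
\]
since $f_n(s)$ has order $n^{-1/2}$. For $\delta>0$ this sum is the required expectation. For $\delta=0$ it is within a factor $e^{\alpha a}$ of it, and we let $a\to0$.
\end{proof}

\subsection{Guessing and tilted measures}\label{sec:tilt}

Let $W_{\yv}$ be the law of $\Xv$ given $\Yv=\yv$. For an integer $M\ge1$ and a distribution $p$ with masses $p_1\ge p_2\ge\cdots$, define
\[
\tau_\rho(M)=\begin{cases}\Pr\{G(\Xv|\Yv)>M\},&\rho>0,\\ \Pr\{G(\Xv|\Yv)\le M\},&\rho<0,\end{cases}
\qquad
T_\rho(p,M)=\begin{cases}\sum_{j>M}p_j^{1+\rho},&\rho>0,\\ \sum_{j\le M}p_j^{1+\rho},&\rho<0.\end{cases}
\]
The events of~\cite{gmt} correspond to $M=\lfloor e^{nh}\rfloor$ and $M=\lceil e^{nh}\rceil-1$. Let $K_n(\rho)=\E\|W_{\Yv}\|_\lambda$. Under the \emph{tilted measure} $Q_\rho$, with expectation $\E_\rho$, the law of $\Yv$ is reweighted by $\|W_{\yv}\|_\lambda/K_n(\rho)$ and $\Xv$ has conditional law $W_{\yv}^{(\lambda)}$. Tilting preserves the guessing order, and $W_{\yv}=\|W_{\yv}\|_\lambda\,(W_{\yv}^{(\lambda)})^{1+\rho}$. So for any source,
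\begin{equation}\label{eq:change}
\tau_\rho(M)=K_n(\rho)\,\E_\rho\,T_\rho\big(W_{\Yv}^{(\lambda)},M\big).
\end{equation}
Put $S=-\log W_{\Yv}^{(\lambda)}(\Xv)$. Its conditional mean, variance and centred characteristic function under $Q_\rho$, given $\Yv=\yv$, are denoted by $\mu(\yv)$, $\sigma^2(\yv)$ and $\varphi_{\yv}$.

For i.i.d.\ pairs with one-letter posteriors $W_y=P_{X|Y}(\cdot|y)$, the measure $Q_\rho$ is a product, and its one-letter law is the optimizer found in~\cite{gmt}. We then set
\begin{gather*}
\Lambda(\rho)=\log\E\|W_Y\|_\lambda,\qquad \imath_\rho=-\log W_Y^{(\lambda)}(X),\\
V=\E_\rho\,v(W_Y^{(\lambda)}),\qquad U=\Var_\rho H(W_Y^{(\lambda)}).
\end{gather*}
Since $\calX$ is finite, each conditional moment of $\imath_\rho$ under $Q_\rho$ is bounded uniformly in $y$ and $\rho$. We may therefore differentiate under the expectation, and~\eqref{eq:der} gives
\[
\Lambda'(\rho)=\E_\rho\,\imath_\rho,\qquad \Lambda''(\rho)=U+\lambda V,\qquad \Lambda'(0)=H(X|Y).
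\]
The one-letter log-likelihood ratio of $Q_\rho$ to $P_{XY}$ is $\rho\,\imath_\rho-\Lambda(\rho)$. Thus, for $h=\Lambda'(\rho)$, the divergence in~\cite[Theorem~2]{gmt} equals $E(h)=\rho h-\Lambda(\rho)$.

Let $m(y)$ be the number of maximizers of $W_y$, let $e^{-H_\infty}=\E\max_xW_Y(x)$, and let $Q_{-1}$ be $P_Y$ reweighted by $e^{H_\infty}\max_xW_y(x)$. Define
\[
h_-=\E_{Q_{-1}}\log m(Y),\qquad h_+=\operatorname{ess\,sup}\log|\supp W_Y|.
\]
Dominated convergence gives $\Lambda'\to h_-$ as $\rho\downarrow-1$. Also $\rho^{-1}\log\|W_y\|_\lambda$ is the R\'enyi entropy of order $\lambda$, which increases to $\log|\supp W_y|$ as $\rho\to\infty$. Hence $\Lambda(\rho)/\rho\to h_+$, and $\Lambda'\to h_+$ by convexity. With unique maximizers, $h_-=0$.

Let $X,X'$ be conditionally independent with law $W_Y$, and let $J=\log(W_Y(X)/W_Y(X'))$. The source is \emph{flat} if $J=0$ a.s., that is, if almost every posterior is uniform on its support. This is equivalent to $V=0$. For a non-flat source, let $d$ be the largest positive number with $J\in d\Z$ a.s. If there is none, we set $d=0$ and call the source \emph{non-lattice}. Finally, $\Lambda''>0$ everywhere unless the source is flat and $m(Y)$ is constant, in which case $h_-=h_+$. So each $h\in(h_-,h_+)$ equals $\Lambda'(\rho)$ for exactly one $\rho$.

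\section{Tail asymptotics of guesswork}

The idea is as follows. If the tilted information $S$ has local density $f$, then an outcome with $S=s$ has rank about $fe^s$. The $M$th guess is therefore made at level $\log(M/f)$, and $T_\rho$ is about $f^{1+\rho}M^{-\rho}/|\rho|$. With side-information, $f$ depends on $\Yv$, and its $(1+\rho)$th power must be averaged. We begin with a single distribution, which need not be a product. The counting identity in the proof is used in~\cite{gk}, and the slicing in part~(a) follows~\cite[Lemma~47]{ppv}.

\begin{proposition}[Unconditional guesswork]\label{prop:one}
\textup{(a)} Let $X\sim p$, $S=-\log p(X)$ and $q=\sup_s\Pr\{s\le S\le s+1\}$. For all $M\geq1$ and $\rho\ne0$,
\[
|\rho|M^\rho\,T_\rho(p,M)\le2^\rho\big(\kappa(|\rho|)+2\big)q^{1+\rho}.
\]
\textup{(b)} Let $p$ depend on $n$ in such a way that $S_n=-\log p(X)$ is locally Gaussian. Suppose that $\rho_n\to\rho>-1$, $\sqrt n|\rho_n|\to\infty$ and $\log M_n=\mu_n+O(\sqrt n)$. Then, with $f=f_n(\log M_n)$,
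\[
|\rho_n|M_n^{\rho_n}\,T_{\rho_n}(p,M_n)\sim
f^{1+\rho_n}\,\gamma_{\rho,\delta}\,\Omega_{\rho_n,\delta_n}\Big(b_n+\log\frac{\kappa(\delta_n)f}{M_n}\Big).
\]
\end{proposition}

\begin{proof}
The number of outcomes with $S\le s$ is $N(s)=\E[e^S;S\le s]$. Likewise, the sum of $p(x)^{1+\rho}$ over a set of outcomes is the expectation of $e^{-\rho S}$ on that set.

(a) Slicing into unit intervals gives $N(s)\le2qe^s$. Let $t=\log(M/(2q))$, so that $N(t)\le M$. For $\rho>0$, every outcome after the $M$th has $S>t$, and slicing gives $T_\rho\le qe^{-\rho t}/(1-e^{-\rho})$. For $\rho<0$,
\[
T_\rho\le\E[e^{-\rho S};S\le t]+Me^{-(1+\rho)t}\le qe^{-\rho t}\Big(\frac1{1-e^{-|\rho|}}+2\Big).
\]
Substituting $e^{-\rho t}=(2q/M)^\rho$ proves both cases.

(b) We drop the index $n$ from $\rho_n,\delta_n,M_n,S_n$. For $s=\log M+O(\log n)$ we have $f_n(s)\sim f$. Lemma~\ref{lem:llt} with $\alpha=1$ then gives
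\begin{equation}\label{eq:count}
N(s)\sim\kappa(\delta)fe^s,
\end{equation}
where $s$ must be a lattice point if $\delta>0$. Put $t=\log(M/(\kappa(\delta)f))$.

Suppose $\delta=0$. For each $\epsilon>0$, eventually $N(t-\epsilon)<M<N(t+\epsilon)$. So $T_\rho$ lies between the expectations of $e^{-\rho S}$ over the two half-lines with endpoints $t\pm\epsilon$. By the lemma with $\alpha=|\rho|$, these are asymptotic to $e^{-\rho(t\pm\epsilon)}f/|\rho|$. Let $\epsilon\to0$.

Suppose $\delta>0$, and let $s$ be the value of $S$ at the $M$th guess. By~\eqref{eq:count} and monotonicity of $N$, we have $s=t+O(1)$. Since $N(s-\delta)<M\le N(s)$, the number $w=s-t$ satisfies $-o(1)\le w\le\delta+o(1)$. Moreover,
\[
N(s)-M=\kappa(\delta)fe^s\big(1-e^{-w}+o(1)\big).
\]
Splitting the level $s$ at the $M$th guess gives
\[
T_\rho=\begin{cases}
\E[e^{-\rho S};S\ge s+\delta]+(N(s)-M)e^{-(1+\rho)s},&\rho>0,\\
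\E[e^{-\rho S};S\le s]-(N(s)-M)e^{-(1+\rho)s},&\rho<0.
\end{cases}
\]
In both cases the lemma yields
\[
|\rho|\,T_\rho=fe^{-\rho s}\big[\kappa(-\rho\delta)+\rho\,\kappa(\delta)(1-e^{-w})+o(1)\big].
\]
Insert $e^{-\rho s}=(\kappa(\delta)f/M)^\rho e^{-\rho w}$ and use~\eqref{eq:id}. The right side of~\eqref{eq:id} is continuous, positive and equal at $w=0$ and $w=\delta$, so an overshoot of $o(1)$ beyond $[0,\delta]$ costs only a factor $1+o(1)$. Finally, $w\equiv b_n-t$ modulo $\delta$.
\end{proof}

We next average over the side-information. The hypotheses are chosen so that they can be checked for both i.i.d.\ and Markov pairs.

\begin{proposition}[Averaging over side-information]\label{prop:avg}
Let $\rho_n\to\rho>-1$ with $\sqrt n|\rho_n|\to\infty$, and put $\Delta_n=(\mu(\Yv)-\log M_n)/\sqrt n$. Suppose that $\delta_n=\delta=0$, or that $S\in b(\Yv)+\delta_n\Z$ with $\delta_n\to\delta>0$. Assume that under $Q_{\rho_n}$:
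\begin{itemize}
\item[\textup{(H1)}] $\Delta_n$ converges in law to $\mathcal N(0,U)$, $U\ge0$, and $\sigma^2(\Yv)/n\to V>0$ in probability;
\item[\textup{(H2)}] $\log\varphi_{\yv}(t)=-\sigma^2(\yv)t^2/2+O(n|t|^3)$ for small $t$, uniformly in $n$ and $\yv$;
\item[\textup{(H3)}] for each $A<2\pi/\delta$ there is $c>0$ such that, for large $n$ and outside an event of probability at most $e^{-cn}$, we have $|\varphi_{\Yv}(t)|\le e^{-cnt^2}$ for all $|t|\le A$.
\end{itemize}
Then, with $u_n=\log\big(\kappa(\delta_n)/(M_n\sqrt{2\pi nV})\big)$,
\begin{gather*}
\tau_{\rho_n}(M_n)=\frac{\gamma_{\rho,\delta}\,K_n(\rho_n)\,M_n^{-\rho_n}}{|\rho_n|\,(2\pi nV)^{(1+\rho_n)/2}}\,\big(I_n+o(1)\big),\\
I_n=\E_{\rho_n}\Big[e^{-(1+\rho)\Delta_n^2/(2V)}\,\Omega_{\rho_n,\delta_n}\Big(b(\Yv)+u_n-\frac{\Delta_n^2}{2V}\Big)\Big].
\end{gather*}
If $\delta=0$ or $\rho=0$, then $I_n\to\sqrt{V/(V+(1+\rho)U)}$.
\end{proposition}

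\begin{proof}
Let
\[
R_n=|\rho_n|M_n^{\rho_n}(2\pi nV)^{(1+\rho_n)/2}\,T_{\rho_n}\big(W_{\Yv}^{(\lambda_n)},M_n\big),
\]
and let $R_n'$ be $\gamma_{\rho,\delta}$ times the integrand of $I_n$, which is bounded. By~\eqref{eq:change} it suffices to prove $\E_{\rho_n}|R_n-R_n'|\to0$.

Esseen's concentration inequality~\cite{petrov} states that $q\le C_A\int_{-A}^A|\varphi|$ for any law with characteristic function $\varphi$. By (H3) and Proposition~\ref{prop:one}(a), $R_n$ is therefore bounded by a constant outside an exponentially unlikely event. On that event it is at most polynomial in $n$, because $q\le1$. It remains to show that $R_n-R_n'\to0$ in probability.

Realize the strings $\Yv$ for all $n$ on one probability space. Every subsequence has a further subsequence along which $\sigma^2(\Yv)/n\to V$ a.s. Along it, the conditional laws of $S$ a.s.\ satisfy (L1) by (H2), and (L2) by (H3) and the Borel--Cantelli lemma. Fix $B$. Proposition~\ref{prop:one}(b), with $f=(2\pi nV)^{-1/2}e^{-\Delta_n^2/(2V)}$, shows that a.s.\ $R_n-R_n'\to0$ along the indices with $|\Delta_n|\le B$. Since $(\Delta_n)$ is tight, convergence in probability follows.

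If $\delta=0$ or $\rho=0$, then $\Omega_{\rho_n,\delta_n}\to1$ uniformly, and the limit of $I_n$ is a Gaussian integral.
\end{proof}

A second lattice enters the main theorem. The span $d$ compares symbols under the \emph{same} observation, whereas the oscillations are governed by the unconditional law of $\imath_\rho$. Let $\eta=\eta(\rho)$ be the largest positive number such that $\imath_\rho\in a+\eta\Z$ a.s.\ for some $a$, and fix such an $a$. If there is none, let $\eta=0$.

\begin{theorem}[Conditional guesswork for i.i.d.\ pairs]\label{thm:main}
Let the pairs be i.i.d.\ and not flat, with $\calX$ finite and $\calY$ arbitrary.

\textup{(a)} Fix $h\in(h_-,h_+)$ with $h\ne H(X|Y)$, and let $\Lambda'(\rho)=h$. If $\log M_n=nh+o(\sqrt n)$, then
\begin{equation}\label{eq:main}
\tau_\rho(M_n)\sim\frac{\kappa(\lambda d)^{1+\rho}}{\kappa(d)}\cdot
\frac{\Theta_n\;e^{n\Lambda(\rho)}M_n^{-\rho}}{|\rho|\,(2\pi nV)^{\rho/2}\sqrt{2\pi n(1+\rho)\Lambda''(\rho)}}.
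\end{equation}
Here $\Theta_n=1$ if $\eta=0$, which is always so when $d=0$. Otherwise, with $\xi$ standard normal,
\[
\Theta_n=\E\,\Omega_{\rho,\eta}\Big(na+\log\frac{\kappa(\lambda d)}{M_n\sqrt{2\pi nV}}-\frac{\lambda U}{2\Lambda''(\rho)}\,\xi^2\Big).
\]

\textup{(b)} Let $h=h_n$ vary with $\sqrt n\,|h_n-H(X|Y)|\to\infty$, let $\Lambda'(\rho_n)=h_n$, and let $\log M_n=nh_n+o(\sqrt n)$. Suppose that $h_n\to H(X|Y)$, or that $d=0$ and $h_n$ stays in a compact subset of $(h_-,h_+)$. Then~\eqref{eq:main} holds with $\rho=\rho_n$ and $\Theta_n=1$.
\end{theorem}

\begin{proof}
In (a) take $\rho_n=\rho$. In (b), pass to subsequences so that $\rho_n\to\rho>-1$. Then $\sqrt n|\rho_n|\to\infty$ because $\Lambda''$ is locally bounded. We apply Proposition~\ref{prop:avg} with $\delta_n=\lambda_nd$ and $b(\yv)=\sum_ib(y_i)$, where $b(y)=-\log\max_xW_y^{(\lambda_n)}(x)$.

Both $\mu(\Yv)$ and $\sigma^2(\Yv)$ are sums of $n$ uniformly bounded i.i.d.\ terms, and $U,V$ are continuous in $\rho$. The central limit theorem and the weak law for triangular arrays give (H1). The uniform bound on conditional third moments gives (H2).

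For (H3), use $|\varphi_{\yv}(t)|\le\exp(-\frac{t^2}2\sum_ir_{y_i}(t))$, where
\[
r_y(t)=\frac{1-|\varphi_y(t)|^2}{t^2}=\E\Big[\frac{1-\cos(t\lambda J)}{t^2}\,\Big|\,Y=y\Big],
\]
$X,X'$ are now drawn from $W_y^{(\lambda)}$, and $r_y(0)$ is defined by continuity. The function $(1-\cos u)/u^2$ is bounded and Lipschitz, and $\lambda J$ has uniformly bounded conditional moments. So the $r_y$ are uniformly bounded and uniformly Lipschitz. The mean $\E_\rho r_Y(t)$ is continuous in $(\rho,t)$. It equals $V>0$ at $t=0$, and it is positive for $0<|t|<2\pi/\delta$ by the definition of $d$, since tilting preserves null sets. Hoeffding's inequality at the points of a fine fixed grid of $[-A,A]$ now proves (H3).

We have $K_n=e^{n\Lambda}$ and $V+(1+\rho)U=(1+\rho)\Lambda''$. The last assertion of Proposition~\ref{prop:avg} therefore proves (b), and also (a) when $d=0$. In that case $\eta=0$, because $\eta>0$ forces $\lambda J\in\eta\Z$ a.s.

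It remains to evaluate $I_n$ for fixed $\rho\ne0$ and $\delta=\lambda d>0$. Insert the series~\eqref{eq:fourier}. It converges absolutely, so we may treat each frequency $t\in(2\pi/\delta)\Z$ separately. Its coefficient is multiplied by
\[
e^{\ii tu_n}\,\E_\rho\big[e^{\ii tb(\Yv)}g_t(\Delta_n)\big],\qquad g_t(z)=e^{-(1+\rho+\ii t)z^2/(2V)}.
\]
Write $g_t(z)=\int\hat g_t(u)e^{\ii uz}\,du$ with $\hat g_t$ integrable. By independence, the modulus of this term is at most
\[
\int|\hat g_t(u)|\,\Big|\E_\rho\exp\big(\ii tb(Y)+\ii uH(W_Y^{(\lambda)})/\sqrt n\big)\Big|^n\,du .
\]
Since $e^{\ii tb(Y)}=e^{\ii t\imath_\rho}$, this tends to zero by dominated convergence unless $|\E_\rho e^{\ii t\imath_\rho}|=1$.

If $\eta=0$, only $t=0$ survives, and we get $\Theta_n=1$. If $\eta>0$, then $\delta$ is an integer multiple of $\eta$, because the values of $\lambda J$ generate $\delta\Z$ and lie in $\eta\Z$. The surviving frequencies are then exactly $(2\pi/\eta)\Z$, and for them $e^{\ii tb(\Yv)}=e^{\ii tna}$. The coefficient of a given frequency in~\eqref{eq:fourier} does not depend on the period. So, with $\Delta\sim\mathcal N(0,U)$,
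\[
I_n=\E\Big[e^{-(1+\rho)\Delta^2/(2V)}\,\Omega_{\rho,\eta}\Big(na+u_n-\frac{\Delta^2}{2V}\Big)\Big]+o(1).
\]
The exponential weight has mean $\sqrt{\lambda V/\Lambda''}$. After normalization it turns $\Delta$ into a centred normal variable of variance $\lambda UV/\Lambda''$. Hence $I_n=\sqrt{\lambda V/\Lambda''}\,\Theta_n+o(1)$. The error is also relatively small, since $\Theta_n\ge\min\Omega_{\rho,\eta}>0$.
\end{proof}

\begin{remark}
Side-information usually removes the oscillation of a lattice source. Let $\calY$ be finite, and suppose that two posteriors $W_y,W_{y'}$ of positive probability are not permutations of each other. If $\eta(\rho)>0$, then $(b(y)-b(y'))/\lambda\in d\,\mathbb Q$. This expression is analytic in $\lambda$ and tends to $0$ as $\lambda\to\infty$. It is not identically zero, since $e^{b(y)}=\sum_x(W_y(x)/\max W_y)^\lambda$, as a function of $\lambda$, determines $W_y$ up to permutation. Hence $\Theta_n=1$ for all but countably many $h$. The constant $\kappa(\lambda d)^{1+\rho}/\kappa(d)$ remains at every rate.
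\end{remark}

Two situations lie outside Theorem~\ref{thm:main}: flat sources, and rates $h\le h_-$. For positive rates both require tied maximizers. The linear exponent below $h_-$ is known~\cite{cd,li}. We show that there is no polynomial correction in that range.

\begin{theorem}[Flat sources and low rates]\label{thm:rest}
Let the pairs be i.i.d.\ with $\calX$ finite.

\textup{(a)} Suppose the source is flat. Let $h=\Lambda'(\rho)\in(h_-,h_+)$ with $\rho\ne0$, and let $\log M_n=nh+o(\sqrt n)$. Then
\[
\tau_\rho(M_n)\sim\frac{\Omega_{\rho,\eta}(na-\log M_n)\;e^{n\Lambda(\rho)}M_n^{-\rho}}{|\rho|(1+\rho)\sqrt{2\pi n\Lambda''(\rho)}}.
\]

\textup{(b)} For any source, if $\limsup n^{-1}\log M_n<h_-$, then $\Pr\{G(\Xv|\Yv)\le M_n\}\sim M_ne^{-nH_\infty}$.

\textup{(c)} Let $\calY$ be finite, $h_->0$ and $M_n\sim e^{nh_-}$. Then the formula in \textup{(b)} holds if $m(Y)$ is a.s.\ constant. Otherwise it holds with an additional factor $1/2$.
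\end{theorem}

\begin{proof}
(a) Here $S=\sum_i\log m(Y_i)$, and $W_{\Yv}^{(\lambda)}$ is uniform on $e^S$ strings. Thus $T_\rho$ equals $e^{-\rho S}(1-Me^{-S})^+$ for $\rho>0$, and $e^{-\rho S}\min\{1,Me^{-S}\}$ for $\rho<0$. Under $Q_\rho$, $S$ is a sum of bounded nonconstant i.i.d.\ variables with maximal span $\eta$, so it is locally Gaussian with variance $\Lambda''(\rho)$. Let $\log M+w$ be the first point of $na+\eta\Z$ that is at least $\log M$, with $w=0$ if $\eta=0$. Apply Lemma~\ref{lem:llt} with $\alpha=|\rho|$ and with $\alpha=1+\rho$. For either sign of $\rho$ we obtain
\[
\sqrt{2\pi n\Lambda''}\,M^\rho\,\E_\rho T_\rho
=\frac{\kappa(\rho\eta)}{|\rho|}e^{-\rho w}-\operatorname{sgn}(\rho)\frac{\kappa((1+\rho)\eta)}{1+\rho}e^{-(1+\rho)w}+o(1).
\]
The main term is $\Omega_{\rho,\eta}(w)/(|\rho|(1+\rho))$, and~\eqref{eq:change} finishes the proof.

(b) Let $R(\yv)$ be the average of the $M$ largest masses of $W_{\yv}$, divided by the largest one, and let $L=\prod_im(Y_i)$. With the $Y_i$ i.i.d.\ under $Q_{-1}$,
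\[
\Pr\{G(\Xv|\Yv)\le M\}=Me^{-nH_\infty}\,\E_{Q_{-1}}R(\Yv),\qquad \min\{1,L/M\}\le R\le1.
\]
By the law of large numbers, $L\ge M$ with probability tending to one.

(c) If $m(Y)$ is constant, then $L/M\to1$ and the same bounds apply. Otherwise $n^{-1/2}\log(L/M)$ converges to a centred nondegenerate normal law. Fix $\epsilon>0$. As $\calY$ is finite, a string whose mass is at least $\epsilon$ times the largest has at most $j=j(\epsilon)$ non-maximizing symbols. Therefore $R\le\epsilon+(1+n|\calX|)^jL/M$. It follows that every limit point of $\E_{Q_{-1}}R$ lies in $[1/2,1/2+\epsilon]$.
\end{proof}

\begin{remark}
For finite alphabets, the only rate in $(0,h_+)$ not yet treated is $h=H(X|Y)$ with $\Lambda''>0$. There both tails tend to $1/2$, in agreement with~\cite{gk}. Indeed, for $\rho=0$ we have $G\le e^S$ and $\E[e^S/G]\le1+n\log|\calX|$, so $\log G$ obeys the same central limit theorem as $S$.
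\end{remark}

We now allow memory. Let $\calX,\calY$ be finite and let $(X_i,Y_i)$ be a time-homogeneous Markov chain whose initial law and transition matrix have positive entries. Write $P(\xv,\yv)$ for the probability of an initial segment. A positive Markov source observed through a positive memoryless channel is an example, and in general $\Yv$ is not Markov. Consider the numbers
\begin{equation}\label{eq:cycles}
J=\log\frac{P(\xv,\uv)}{P(\xv',\uv)},
\end{equation}
where $\uv\in\calY^k$, $k\ge3$, and $\xv,\xv'\in\calX^k$ have the same first symbol and the same last symbol. We call the chain \emph{non-lattice} if no set $d\Z$ contains all these numbers. It is enough that two of them have an irrational ratio.

\begin{theorem}[Conditional guesswork for Markov pairs]\label{thm:markov}
For a positive non-lattice Markov pair on finite alphabets and every $\rho>-1$, the limits
\[
\Lambda(\rho)=\lim\tfrac1n\log K_n(\rho),\qquad
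c(\rho)=\lim e^{-n\Lambda(\rho)}K_n(\rho),\qquad
V=\lim\tfrac1n\E_\rho\,\sigma^2(\Yv)
\]
exist and are finite. The function $\Lambda$ is analytic, and $c(\rho)$, $V$ and $\Lambda''(\rho)$ are positive. If $\rho\ne0$ and $\log M_n=n\Lambda'(\rho)+o(\sqrt n)$, then
\[
\tau_\rho(M_n)\sim\frac{c(\rho)\,e^{n\Lambda(\rho)}M_n^{-\rho}}{|\rho|\,(2\pi nV)^{\rho/2}\sqrt{2\pi n(1+\rho)\Lambda''(\rho)}}.
\]
\end{theorem}

We use the Ruelle--Perron--Frobenius theorem together with analytic perturbation~\cite[Chapters~2 and~4]{pp}, in the following form. For $0<\theta<1$, let $\mathcal F$ be the Banach space of complex functions on $\calY^{\mathbb N}$ that vary by $O(\theta^k)$ among sequences sharing their first $k$ symbols. On a neighbourhood of any real $\psi\in\mathcal F$ there are analytic maps $\chi\mapsto\mathsf p(\chi)\in\mathbb C$ and $\chi\mapsto g_\chi\in\mathcal F$ such that
\begin{equation}\label{eq:rpf}
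\sum_{\uv\in\calY^n}\exp\sum_{i=1}^n\chi(u_i\cdots u_n\omega)=e^{n\mathsf p(\chi)}\big(g_\chi(\omega)+o(1)\big),
\end{equation}
uniformly in $\chi$ and $\omega\in\calY^{\mathbb N}$. For real $\chi$, $\mathsf p(\chi)$ is real and $g_\chi>0$.

\begin{proof}
We verify (H1)--(H3) with $\delta=0$.

\emph{Step 1: forgetting, and (H2).} This step uses complex contractions, as Han and Marcus~\cite{hm} do for the entropy rate. For complex $\zeta$, let
\[
Z_\zeta(y_1^k)=\sum_{\xv}P(\xv,y_1^k)^\zeta=\pi_\zeta(y_1)^{\top}A_\zeta(y_1,y_2)\cdots A_\zeta(y_{k-1},y_k)\mathbf 1,
\]
with $Z_\zeta=1$ for the empty word. Here $\pi_\zeta(y)$ and $A_\zeta(y,y')$ are the vector and matrix, indexed by $\calX$, of $\zeta$th powers of the initial and transition probabilities.

Consider the maps $z\mapsto A_\zeta z/(\mathbf 1^\top A_\zeta z)$. At $\zeta=\lambda$ the matrices are positive. These maps then send the probability simplex into a compact part of its interior and, by Birkhoff's theorem, strictly contract Hilbert's metric. So for some $r$, every composition of $r$ of them has Euclidean derivative of norm at most $1/4$ on the simplex. Let $\mathcal U$ be a small complex $\epsilon$-neighbourhood of the simplex in the hyperplane $\mathbf 1^\top z=1$. By continuity, for $\zeta$ close enough to $\lambda$, these finitely many compositions are $1/2$-Lipschitz on $\mathcal U$ and map it into itself. Shorter compositions are Lipschitz on $\mathcal U$ and map the simplex into $\mathcal U$.

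For $k\ge2$ we have
\[
\frac{Z_\zeta(y_1^k)}{Z_\zeta(y_2^k)}=\frac{\pi_\zeta(y_1)^\top A_\zeta(y_1,y_2)z}{\pi_\zeta(y_2)^\top z},
\]
where $z\in\mathcal U$ is the image of the uniform vector under $k-2$ of the maps. For small $\epsilon$ the ratio stays in a compact part of the right half-plane. Hence $\phi_\zeta(y_1^k)=\log(Z_\zeta(y_1^k)/Z_\zeta(y_2^k))$ is holomorphic and uniformly bounded near $\lambda$, and for some $\theta<1$,
\begin{equation}\label{eq:forget}
|\phi_\zeta(\yv)-\phi_\zeta(\yv')|\le C\theta^j
\end{equation}
whenever two words, of any lengths, share their first $j$ symbols. Thus $\phi_\zeta$ extends to infinite words. By Cauchy's estimates, its $\zeta$-derivatives obey bounds of the same kind, and $\zeta\mapsto\phi_\zeta\in\mathcal F$ is holomorphic.

In particular $\log Z_\zeta(\yv)=\sum_i\phi_\zeta(y_i^n)$ has third derivative $O(n)$. The conditional characteristic function of $S$ is $Z_{\lambda(1-\ii t)}(\yv)/Z_\lambda(\yv)^{1-\ii t}$, so (H2) follows.

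\emph{Step 2: the limits, and (H1).} Put $\psi=\psi_\rho=(1+\rho)\phi_\lambda$ and $F(\yv)=\sum_i\psi(y_i^n)$, and let primes denote $\rho$-derivatives. Then $Q_\rho(\yv)=e^{F(\yv)}/K_n$, and~\eqref{eq:der} gives $F'=\mu$ and $F''=\lambda\sigma^2$. Using the derivatives of $\mathsf p$ at $\psi$, define
\[
\Lambda(\rho)=\mathsf p(\psi_\rho),\qquad U=D^2\mathsf p[\psi',\psi'],\qquad \lambda V=D\mathsf p[\psi''].
\]
Then $\Lambda$ is analytic, $\Lambda'=D\mathsf p[\psi']$ and $\Lambda''=U+\lambda V$. For real $s,t$ consider
\[
\Phi_n(t,s)=e^{-n\Lambda}\sum_{\yv\in\calY^n}\exp\Big(F+\ii t\,\frac{F'-n\Lambda'}{\sqrt n}+\ii s\,\frac{F''}{n}\Big).
\]
Fix $\omega\in\calY^{\mathbb N}$ and $k\ge0$, and write $\yv=\uv\vv$ with $\vv$ of length $k$. By~\eqref{eq:forget},
\[
F(\uv\vv)=F(\vv)+\sum_{i=1}^{n-k}\psi(u_i\cdots u_{n-k}\vv\omega)+O(\theta^k),
\]
and similarly for $F'$ and $F''$. Taking $k=0$ and using~\eqref{eq:rpf} shows that $e^{-n\Lambda}K_n$ is bounded away from $0$ and $\infty$. For general fixed $k$, sum over $\uv$ by~\eqref{eq:rpf} with $\chi=\psi+\ii t\psi'/\sqrt n+\ii s\psi''/n$, and expand $\mathsf p(\chi)$ to second order. As $n\to\infty$,
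\[
\Phi_n(t,s)=c_k\,e^{-Ut^2/2+\ii s\lambda V}+O(\theta^k)+o(1),\qquad
c_k=\sum_{\vv\in\calY^k}e^{F(\vv)-k\Lambda}g_\psi(\vv\omega),
\]
where the implied constant does not depend on $k$. The left side does not depend on $k$ either. So $c_k$ converges to some $c(\rho)$, and $\Phi_n(t,s)\to c(\rho)e^{-Ut^2/2+\ii s\lambda V}$.

At $s=t=0$ this gives $e^{-n\Lambda}K_n\to c(\rho)>0$. L\'evy's continuity theorem, applied to $\Phi_n/\Phi_n(0,0)$, gives $U\ge0$ and all of (H1) except the positivity of $V$. As $\sigma^2/n$ is bounded, $V$ is also the limit of its mean.

\emph{Step 3: (H3).} Fix $A$. By the non-lattice condition, for each $t\ne0$ some $J$ in~\eqref{eq:cycles} has $\cos(t\lambda J)<1$. Use one nonzero $J$ near $t=0$, and compactness elsewhere. This gives finitely many triples $(\uv,\xv,\xv')$ with $J\neq0$ such that $\max_J(1-\cos(t\lambda J))\ge c_0t^2$ on $[-A,A]$ for some $c_0>0$.

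Take one of these triples, of length $k$, and cut $\{1,\dots,n\}$ into $\lfloor n/k\rfloor$ blocks of length $k$ and a remainder. By positivity, changing one symbol changes $P$ by a bounded factor. The same then holds for the law of $\Yv$ and for the conditional law of $\Xv$ under $Q_\rho$. Under either law, a block therefore takes any prescribed value with probability at least some $\epsilon_0>0$, whatever the other symbols are. In particular, outside an exponentially unlikely event, at least $\epsilon_0n/(2k)$ blocks of $\Yv$ equal $\uv$.

Fix such a $\yv$. Call one of those blocks \emph{active} if $\Xv$ equals $\xv$ or $\xv'$ on it. The number $L$ of active blocks stochastically dominates a binomial variable with $\lfloor\epsilon_0n/(2k)\rfloor$ trials and success probability $\epsilon_0$. Condition on the set of active blocks and on $\Xv$ outside them. The words $\xv,\xv'$ have the same end symbols, so exchanging them in one block multiplies $P$ by $e^{\pm J}$, regardless of the other blocks. The choices in the active blocks are thus i.i.d.\ Bernoulli with parameter $\beta=1/(1+e^{\lambda J})$, and $S$ is a constant plus $\lambda J$ times their sum. Hence, for some $c_1>0$ and all $t$,
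\[
|\varphi_{\yv}(t)|\le\E_\rho\big[e^{-L\beta(1-\beta)(1-\cos(t\lambda J))}\,\big|\,\Yv=\yv\big]\le e^{-c_1n(1-\cos(t\lambda J))}.
\]
Combining the finitely many triples proves (H3). Comparing (H3) with (H2) at small $t$ shows that $\sigma^2(\Yv)/n$ is bounded away from zero with high probability. So $V>0$ and $\Lambda''>0$, and Proposition~\ref{prop:avg} completes the proof.
\end{proof}

\section{Application to password guessing}

A system designer may ask how many attempts can be allowed if the attacker's success probability must not exceed a given level. An exponent fixes this number only up to a subexponential factor. Our results fix it up to $1+o(1)$.

Consider a non-lattice source as in Theorem~\ref{thm:main} or Theorem~\ref{thm:markov}. Fix $\rho\in(-1,0)$, and put $h=\Lambda'(\rho)$ and $E=\rho h-\Lambda(\rho)$. Let $M_n^*$ be the largest $M$ with $\Pr\{G(\Xv|\Yv)\le M\}\le e^{-nE}$. Then
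\begin{equation}\label{eq:budget}
M_n^*\sim\Big(\frac{n^{(1+\rho)/2}}{C}\Big)^{1/|\rho|}e^{nh},\qquad
C=\frac{c(\rho)}{|\rho|\,(2\pi V)^{\rho/2}\sqrt{2\pi(1+\rho)\Lambda''(\rho)}},
\end{equation}
where $c(\rho)=1$ for i.i.d.\ pairs. To see this, take $M_n$ to be $1\pm\epsilon$ times the right side, rounded to an integer. The success probability is then asymptotic to $(1\pm\epsilon)^{|\rho|}e^{-nE}$, and~\eqref{eq:budget} follows by monotonicity.

Take the example of~\cite{gmt}: the symbols follow a Zipf law $P_X(x)\propto x^{-s}$ on $\{1,\dots,k\}$ with $s>0$, and each is hidden from the attacker with probability $\varepsilon\in(0,1)$ and revealed otherwise. For $k\ge3$ we have $d=0$, since $\log3/\log2$ is irrational. Writing $H_*=H(P_X^{(\lambda)})$, we find
\begin{gather*}
e^{\Lambda}=1-\varepsilon+\varepsilon\|P_X\|_\lambda,\qquad \vartheta=\varepsilon\|P_X\|_\lambda e^{-\Lambda},\\
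h=\vartheta H_*,\qquad V=\vartheta\,v(P_X^{(\lambda)}),\qquad U=\vartheta(1-\vartheta)H_*^2.
\end{gather*}
For $s=0.8$, $k=100$, $\varepsilon=1/2$ and $\rho=-1/2$, these give $h\approx0.3512$, $E\approx0.3507$, $V\approx0.522$, $U\approx0.680$ and $C\approx1.16$. An attacker with $e^{nh}$ attempts succeeds with probability asymptotic to $Cn^{-1/4}e^{-nE}$. The budget that meets the target $e^{-nE}$ is asymptotic to $C^{-2}\sqrt n\,e^{nh}$, about $0.75\sqrt n$ times the value suggested by the exponent alone.

If the symbols are uniform instead, the source is flat and Theorem~\ref{thm:rest} applies. The prefactor has order $1$ up to the rate $h_-=\varepsilon\log k/(\varepsilon+(1-\varepsilon)k)$, and order $n^{-1/2}$ strictly between $h_-$ and $H(X|Y)$.

\section{Conclusion}

After tilting, the tails of conditional guesswork are governed by a power of the local density of the conditional information. This gives their exact asymptotics for all i.i.d.\ pairs on finite alphabets at every fixed rate in $(0,h_+)$, for general side-information away from $h_-$, and for positive non-lattice Markov pairs at every slope $\rho>-1$ other than $0$. We have not estimated the speed of convergence. Lattice Markov pairs, chains with forbidden transitions, and the rate $h_-$ for infinite $\calY$ are also not treated here.

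\end{document}
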